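# Crowd duality and the volatility of a large market with random predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the long-run volatility of the bar-attendance model for a large number $N$ of agents, each holding $s$ predictors from a common pool of $V$. The predictors issue independent uniform forecasts and are ranked by cumulative squared error. Our main tool is an exact duality which exchanges agents and predictors. For randomly dealt predictors, with $s\to\infty$, $s\le N^{1-\delta}$ and $Ns/V\to\lambda$, the variance is asymptotically $(\lambda/2)\coth(\lambda/2)$ times that of independent agents. For fixed $s$, with every predictor dealt to $k$ agents along a locally tree-like expander, the factor is $k(ks-1)/(2ks-k-s)$. The first formula also holds for the minority model in the reduced strategy space, with $\lambda=Ns/2^{m+1}$, provided that $s\ge(\log N)^3$ and the outcome is perturbed by strong external noise.

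## 1. Introduction

Agents who rely on the same forecasting rule act together, even if they never communicate. Johnson, Hart and Hui [1] made this the basis of a theory of volatility for Arthur's bar-attendance model [2] and for the minority model of Challet and Zhang [3]. They wrote the variance as a sum of squared crowd sizes, and estimated those sizes from the ranking of the rules. They also reported that minority-model data collapse onto one curve in the variable $2\cdot2^m/(Ns)$, more precisely as $s$ grows. An exact theory needs the long-run law of the ranking, which depends on who holds which rule.

Here we find this law for the bar-attendance model with independent random predictors ranked by squared error. We then show that its mean squared crowd sizes obey a duality between agents and predictors. When $s$ is large the dual market is so crowded that every ranking gives nearly the same crowd sizes. For random hands with $1\ll s\le N^{1-\delta}$ this yields the scaling function

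$$F(\lambda)=\frac\lambda2\coth\frac\lambda2,\qquad \lambda=\frac{Ns}{V}.$$

We also obtain a closed formula at fixed $s$ for evenly dealt predictors on locally tree-like expanders. Finally we prove the collapse proposed in Ref. [1], with scaling function $F$, for the minority model in the reduced strategy space with strong outcome noise and $(\log N)^3\le s\le N^{1-\delta}$. We do not prove it for the noiseless minority model.

## 2. Bar-Attendance Model

There are $N$ agents, a pool of $V$ predictors, and a bar with cut-off $L=pN$, where $0<p<1$ is fixed. Each agent is dealt a nonempty hand of at most $s$ predictors. We regard the dealing as a bipartite graph, with a *link* $(i,r)$ whenever agent $i$ holds predictor $r$. Let $k$ be the largest number of holders of any predictor.

In week $t$, predictor $r$ forecasts the attendance $Nz_r(t)$, where the $z_r(t)$ are independent and uniform on $[0,1]$. This is the case if each predictor is a randomly filled look-up table indexed by the whole attendance record. Each agent uses the predictor in her hand with the smallest cumulative squared error, and attends if its forecast is below $L$. Ties are broken in any way before the forecasts are seen.

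If a crowd of $n_r(t)$ agents uses predictor $r$, the attendance is $x(t)=\sum_r n_r(t)\mathbf 1\{z_r(t)<p\}$. Its conditional mean is $L$, and

$$\frac1T\sum_{t<T}\mathbb E\,(x(t)-L)^2=\frac{p(1-p)}T\sum_{t<T}\mathbb E\sum_r n_r(t)^2. \tag{1}$$

We write $\sigma^2$ for any limit point of (1) as $T\to\infty$ with the dealing fixed. Independent agents would give $\sigma_0^2=L(1-L/N)$.

Ranking a shared pool by accuracy goes back to Arthur [2], and was simulated with structured predictors in Ref. [4]. Challet, Marsili and Ottino [5] noted that random predictors give the correct mean automatically, so that the real question concerns the fluctuations. The replica and generating-functional solutions [5,6] treat strategies drawn from an exponentially large space, in which agents essentially never share a rule.

For a shared pool with $1\ll s\ll V$, the mean crowd sizes of Ref. [1], before rounding, give $\sigma^2/\sigma_0^2\approx\lambda/2$. If the ranking were independent of the dealing, fluctuations of the crowd sizes would raise this to $1+\lambda/2$. The two are in fact correlated, because a popular rule spoils its own forecasts. This was observed for the minority model in Ref. [7], and crowd-anticrowd theory has proceeded by approximating the sum of squares [8].

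## 3. Long-Run Ranking of the Predictors

The basic idea is that each score diffuses, while every user pushes it down at the same rate. The scores therefore move in a convex, piecewise linear potential. Marsili and Challet [9] gave a related heuristic description of the minority model. Product formulas such as (3) below are known for diffusions of this type [10]. We must justify the description over infinite times, and identify the links which fall out of use.

An *assignment* gives each link a weight $\omega_{ir}\ge0$, with $\sum_r\omega_{ir}=1$. Its *loads* are $\ell_r=\sum_i\omega_{ir}$. As in load balancing [11], we call it optimal if it minimizes $\sum_r\ell_r^2$. The optimal loads are unique, and an agent puts weight only on the least loaded predictors in her hand. We discard predictors that nobody holds, so that all optimal loads $\ell_r$ are positive.

A link is *live* if some optimal assignment gives it positive weight, and *dead* otherwise. By averaging, we fix an optimal $\omega$ which is positive on all live links. The connected components of the live links are called *blocks*. On a block the load is constant, and equals the number of agents divided by the number of predictors.

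Direct each dead link from the agent's block to the predictor's block. There is no directed cycle, and no loop. Otherwise we could put a small weight on its dead links and compensate along live paths, without changing any load. Since a dead link never leads to a smaller load, the blocks can be listed so that

$$\text{the loads are non-increasing, and every dead link points to an earlier block.}\tag{2}$$

For a score vector $u$, let $M_i(u)$ be the largest score on the live links of agent $i$, and put

$$\Psi(u)=\sum_iM_i(u)-\sum_r\ell_ru_r=\sum_{i,r}\omega_{ir}\big(M_i(u)-u_r\big).$$

Let $\Pi$ subtract from each score the mean over its block. Then $\Psi(u)=\Psi(\Pi u)\ge c_0|\Pi u|$ for some $c_0>0$. The *Gibbs law* has density proportional to $e^{-\Psi}$ on the range of $\Pi$. We denote its averages by $\langle\cdot\rangle$, with each agent using her best live link. Since $\partial_r\Psi=n_r-\ell_r$, we have $\langle n_r\rangle=\ell_r$.

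This law is explicit. Rank the $W$ predictors of a block with load $\ell$, and let $C_j$ count the block's agents who hold one of the top $j$. The $j$-th crowd has size $C_j-C_{j-1}$, and the block contributes $\sum_j(C_j-\ell j)(u_{(j)}-u_{(j+1)})$ to $\Psi$. Integrating over the gaps gives

$$\operatorname{Prob}(\text{ranking})\ \propto\ \prod_{j=1}^{W-1}\frac1{C_j-\ell j}. \tag{3}$$

**Theorem 1.** *In the model of Sec. 2, for $N\ge2$, $s\le N$ and every dealing,*

$$\left|\frac{\sigma^2}{\sigma_0^2}-\frac1N\Big\langle\sum_rn_r^2\Big\rangle\right|\le Ck^2\left(\frac sN+\sqrt{\frac{\log N}N}\right)^{1/2},$$

*where $C$ depends only on $p$.*

*Proof.* Apart from terms common to all predictors, minus the squared error of $r$ in one week is $N^2$ times

$$g_r+(2z_r-1)\frac{x-L}N,\qquad g_r=\mathbb E(z_r-p)^2-(z_r-p)^2.$$

The second term has conditional mean $-p(1-p)n_r/N$ and mean square at most $k/N$. Put $v=\operatorname{Var}g_r$, $q=2p(1-p)/(vN)$ and $h=q^2v/2$. The agents then rank the predictors by scores $X$ with $X(0)=0$ and

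$$X(t+1)=X(t)-h\,n(t)+q\,g(t)+\eta(t).$$

Here $\eta$ is a martingale difference with $|\eta_r|\le2q$ and $\mathbb E\eta_r^2\le q^2k/N$.

*Step 1: dead links fall out of use.* Let $\ell$ be the vector of optimal loads and $U(t)=X(t)+th\ell$. Agents maximize over their whole hands, so $(n-\ell)\cdot X\ge\Psi(X)$. Optimality gives $(n-\ell)\cdot\ell\ge0$. Hence

$$\mathbb E|U(t+1)|^2\le\mathbb E|U(t)|^2-2h\,\mathbb E\Psi(X(t))+C',$$

with $C'$ independent of $t$. It follows that the time averages of $\mathbb E|\Pi X|$ are bounded, and that $\mathbb E|U(T)|^2=O(T)$.

Now $\mathbb EU(T)=-h\sum_{t<T}(\mathbb En(t)-\ell)$. The expected frequencies of use of the links therefore form an assignment whose loads tend to $\ell$. Every limit point is optimal, so dead links are used with vanishing frequency.

*Step 2: coupling to a stationary diffusion.* Let a week last a time $h$, and group the weeks into periods of duration $\Delta=Nh\asymp1/N$. We use a theorem of Rio [12]: a sum of centred i.i.d. variables with finite fourth moment can be coupled to a Gaussian of the same variance, with a mean square difference bounded independently of the number of terms.

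Apply this independently to every predictor and period. It gives a standard Brownian motion $B$ such that, on each period, $q\sum g_r$ and the increment of $\sqrt2B_r$ differ by at most $Cq^2$ in mean square. Let

$$dY=-\nabla\Psi(Y)\,d\tau+\sqrt2\,\Pi\,dB,$$

with $Y(0)$ an independent Gibbs sample. The drift is bounded and $\Psi$ is convex, so there is a unique strong solution, and it is stationary. Write $\tilde n$ for its crowds and $Z=\Pi X-Y$.

Over a period starting at $\tau_0$, the vector $Z$ changes by $\Pi\big(\Xi-\int(n-\tilde n)\,d\tau\big)$. The noise mismatch $\Xi$ has conditional mean zero. There are at most $Ns$ predictors, so $\mathbb E|\Xi|^2\le CNsq^2k\le Csk\Delta$. The integral has squared norm at most $2kN\Delta^2\le Ck\Delta$.

Fix $R>0$. The function $\rho(Z)=R\sqrt{R^2+|Z|^2}$ has Hessian at most the identity. Its gradient is $fZ$, where $f=R/\sqrt{R^2+|Z|^2}\le1$. With $f$ evaluated at $\tau_0$,

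$$\mathbb E\big[\rho(Z(\tau_0+\Delta))-\rho(Z(\tau_0))\big]\le-\mathbb E\int f\,Z(\tau_0)\cdot(n-\tilde n)\,d\tau+Csk\Delta. \tag{4}$$

The maximal Azuma inequality and its Brownian counterpart give

$$\mathbb E\sup_{\tau_0\le\tau\le\tau_0+\Delta}\|Z(\tau)-Z(\tau_0)\|_\infty\le C\big(k/N+\sqrt{\log N/N}\big).$$

Since $\|n-\tilde n\|_1\le2N$, replacing $Z(\tau_0)$ by $Z(\tau)$ in the integrand costs at most $2N\Delta$ times this amount.

*Step 3: most agents choose alike.* Let $D$ be the set of agents whose choices $r(i)$ under $X$ and $\tilde r(i)$ under $Y$ differ. Let $\gamma_i$ be the gap between the two best live $Y$-scores of agent $i$, with $\gamma_i=\infty$ if she has only one live link. When no dead link is in use,

$$Z\cdot(n-\tilde n)=\sum_i\big[X_{r(i)}-X_{\tilde r(i)}+Y_{\tilde r(i)}-Y_{r(i)}\big]\ge\sum_{i\in D}\gamma_i.$$

At other times the integrand of (4) is bounded by $2NR$, and these times have vanishing frequency. Now sum (4) over periods and use $\rho\ge0$. The upper long-run average of $\mathbb E f\sum_{i\in D}\gamma_i$, with those times omitted, is at most $N\epsilon$, where $\epsilon=Ck\big(s/N+\sqrt{\log N/N}\big)$.

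Given the other scores, a Gibbs score has a density with logarithmic derivative at least $-k$. Hence $\operatorname{Prob}(\gamma_i\le a)\le1-e^{-ka}\le ka$. The upper long-run average of $\mathbb Ef|D|$ is thus at most $N(ka+\epsilon/a)$, which equals $2N\sqrt{k\epsilon}$ for $a=\sqrt{\epsilon/k}$.

Since $1-f\le|Z|/R$, Step 1 lets us remove $f$ by sending $R\to\infty$. Finally $|\sum_r n_r^2-\sum_r\tilde n_r^2|\le4k|D|$, and the theorem follows from (1). ∎

## 4. Duality Between Agents and Predictors

Consider one block, with load $\ell$. Transpose it, so that each predictor "holds" its holders and chooses one of them. The weights $\omega/\ell$ show that the result is a single block with load $1/\ell$. Let $d_i$ be the number of predictors which choose agent $i$ under the Gibbs law of this transposed market.

**Theorem 2.** *For every block, $\big\langle\sum_rn_r^2\big\rangle=\ell^2\big\langle\sum_id_i^2\big\rangle$.*

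For example, let two agents hold $\{1,2\}$ and $\{2,3\}$, so that $\ell=2/3$. By (3), predictor 2 is on top with probability $1/9$, and the left side is $20/9$. The dual crowds are always 2 and 1, so the right side is $\frac49\cdot5$.

*Proof.* The case of one agent is trivial. Otherwise give each agent a threshold $y_i=M_i(u)+e_i$, where the $e_i$ are independent exponential variables of mean one. The joint density of $(u,y)$ is proportional to

$$\exp\Big(\ell\sum_ru_r-\sum_iy_i\Big)\,\mathbf 1\{u_r\le y_i\text{ on every link}\}. \tag{5}$$

This is invariant under a common shift. We integrate with one coordinate held at zero, and it does not matter which.

Let $\underline y_r$ be the lowest threshold among the holders of $r$, and write $r\to i$ if it belongs to agent $i$. Given $y$, the scores are independent, and $u_r\le\underline y_r$. Let $b_r(y)$ be the conditional density of $u_r$ at this upper end. Here $b_r=\ell$, but we keep the symbol for use in Sec. 6.

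The marginal density of $y$ is $\nu(y)\propto\exp(\ell\sum_r\underline y_r-\sum_iy_i)$. Thus $-\ell y$ has the Gibbs law of the transposed market, $d_i=\#\{r:r\to i\}$, and

$$\partial_i\nu=\Big(\sum_{r\to i}b_r-1\Big)\nu. \tag{6}$$

For a nonempty set $I$ of holders of $r$, let $\int_{r,I}$ denote integration over $\{y:y_i=\underline y_r\text{ for all }i\in I\}$, with the common value counted as one coordinate. Let $\varphi\ge0$ be a function of $u_r$ and of the thresholds outside $I$. Then

$$\big\langle\varphi\,\mathbf 1\{\text{every }i\in I\text{ uses }r\}\big\rangle=\int_{r,I}\varphi\,b_r\,\nu, \tag{7}$$

where $u_r=\underline y_r$ on the right. Indeed, both sides are the integral of $\varphi$ times the joint density over the face $\{y_i=u_r,\ i\in I\}$. On the left this holds because $e_i$ has density one at zero. On the right we have integrated out the other scores.

Next integrate (6) in $y_i$, up to the lowest threshold of the other holders $j$ of $r$, and then over the remaining thresholds. This gives

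$$\sum_{j\ne i}\int_{r,\{i,j\}}\nu=\Big\langle\mathbf 1\{r\to i\}\Big(\sum_{r'\to i}b_{r'}-1\Big)\Big\rangle. \tag{8}$$

Multiply by $\ell$, sum over the links $(i,r)$, and use (7) with $\varphi=1$:

$$\Big\langle\sum_rn_r(n_r-1)\Big\rangle=\Big\langle\sum_i\ell d_i(\ell d_i-1)\Big\rangle.$$

Both $\sum_r n_r$ and $\ell\sum_i d_i$ equal the number of agents in the block. ∎

## 5. Effects of Crowds

We first let each agent make $s$ independent uniform draws from the pool. Asymptotic statements about such a dealing are meant in probability.

**Theorem 3.** *In the model of Sec. 2 with random hands, fix $\delta>0$. Let $N\to\infty$ and $s\to\infty$, with $s\le N^{1-\delta}$ and $Ns/V\to\lambda\in(0,\infty)$. Then*

$$\frac{\sigma^2}{L(1-L/N)}\longrightarrow F(\lambda)=\frac\lambda2\coth\frac\lambda2 .$$

For small $\lambda$ we have $F=1+\lambda^2/12+\dots$, while for large $\lambda$ we have $F=\lambda/2+O(\lambda e^{-\lambda})$. The function therefore joins the random-walk estimate and the crowd estimate of Ref. [1]. It lies strictly below $1+\lambda/2$, so the correlation between ranking and dealing matters at leading order.

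The proof applies the geometric crowd sizes of Ref. [1] to the dual market, where they are accurate for every ranking. Let $c(S)$ be the number of predictors held by a set $S$ of agents, and let $W$ be the number held in total.

**Lemma.** *Let $N\to\infty$ and $Ns/V\to\lambda$, with hands of size at most $s$. Suppose that for some $\theta\in(0,1]$, uniformly in $S$,*

$$c(S)=\theta V\big(1-e^{-\lambda|S|/N}\big)+o(V). \tag{9}$$

*Put $\ell=N/W$. Then $\ell^2\sum_id_i^2=N(F(\lambda)+o(1))$, uniformly over all orderings of the thresholds.*

*Proof.* Number the agents by increasing threshold. Then $d_j$ counts the predictors held by agent $j$ and by no earlier agent. Cut the list into groups of about $\epsilon N$ consecutive agents.

Let $S$ be the set of agents preceding a given group, and let $G$ consist of the members of that group with $d_j>\theta se^{-\lambda|S|/N}$. By (9),

$$\sum_{j\in G}d_j\le c(S\cup G)-c(S)\le\theta se^{-\lambda|S|/N}|G|+o(V).$$

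Summing over the groups gives $\sum_j(d_j-\theta se^{-\lambda j/N})_+\le O(\epsilon Ns)+o(Ns)$, for every $\epsilon>0$. Also $\sum_jd_j=W=\sum_j\theta se^{-\lambda j/N}+o(Ns)$. Hence $\sum_j|d_j-\theta se^{-\lambda j/N}|=o(Ns)$.

Since $d_j\le s$ and $\ell\theta s\to\lambda/(1-e^{-\lambda})$,

$$\frac{\ell^2}N\sum_jd_j^2\longrightarrow\frac{\lambda^2}{(1-e^{-\lambda})^2}\int_0^1e^{-2\lambda a}\,da=F(\lambda).\qquad∎$$

*Proof of Theorem 3.* The number $k_r$ of times that $r$ is drawn is binomial with bounded mean. So $\sum_r k_r^4=O(V)$, and $k\le\log N$ with high probability. The error in Theorem 1 therefore vanishes.

We have $\mathbb Ec(S)=V[1-(1-1/V)^{s|S|}]$, and one draw changes $c(S)$ by at most one. By the bounded-differences inequality, a deviation of $N\sqrt s=o(V)$ has probability at most $2e^{-2N}$. A union bound over $S$ gives (9) with $\theta=1$.

Let $S_a$ consist of the agents of the first $a$ blocks in the order (2). They hold exactly the predictors of those blocks. As the loads are non-increasing,

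$$c(S_a)\le|S_a|\,W/N. \tag{10}$$

The function in (9) is strictly concave, so every $|S_a|/N$ is within $o(1)$ of 0 or 1. One block, say the $a$-th, therefore contains $N-o(N)$ agents and $W-o(V)$ predictors. A set $S$ of its agents holds $c(S\cup S_{a-1})-c(S_{a-1})$ of its predictors, and this function again satisfies (9). By Theorem 2 and the Lemma, the block contributes $N(F(\lambda)+o(1))$ to $\langle\sum_r n_r^2\rangle$.

For the remaining $o(V)$ predictors we use $\langle n_r^2\rangle\le k_r\ell_r$. The assignment which gives every draw the weight $1/s$ shows that $\sum_r\ell_r^2\le\sum_r(k_r/s)^2=O(V/s^2)$. The fourth-moment bound shows that their $k_r^2$ add up to $o(V)$. By Cauchy–Schwarz they contribute $o(V/s)=o(N)$. ∎

We now keep $s$ fixed and deal the predictors evenly, so that each agent holds exactly $s$ and each predictor has exactly $k$ holders. We assume two standard properties of random biregular graphs:

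(i) For each fixed radius, the fraction of predictors whose neighbourhood of that radius contains a cycle tends to zero.

(ii) There is a constant $c_1>0$ such that, for every set $Q$ of at most $V/2$ predictors, at least $c_1|Q|$ agents hold predictors both inside and outside $Q$.

**Theorem 4.** *In the model of Sec. 2, fix $s,k\ge2$, not both equal to 2. For even dealings satisfying (i) and (ii), as $N\to\infty$,*

$$\frac{\sigma^2}{L(1-L/N)}\longrightarrow\frac{k\,(ks-1)}{2ks-k-s}.$$

The proof uses a convexity coupling in the spirit of Funaki and Spohn [13], and the usual fixed-point construction of Markov fields on trees (see Ref. [14]). In our case the fixed point has a closed form.

*Proof.* The assignment $\omega=1/s$ is optimal and the graph is connected. There is therefore one block, with $\ell=k/s$. By Theorem 1 it suffices to study the Gibbs law.

*Passing to the tree.* Write $\Psi(u)$ as an integral over the level sets of $u$. An agent whose hand is split by a level set contributes at least $1/s$. So (ii) gives

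$$\Psi(u)\ge\frac{c_1}s\sum_r|u_r-\operatorname{median}(u)|\ge\frac{c_1}{2s}\sum_r|u_r|$$

when $u$ has mean zero. Homogeneity gives $\langle\Psi\rangle=V-1$, so the average of $\langle|u_r|\rangle$ is bounded.

Lift $u$ to the infinite biregular tree by a uniformly random covering map, and take a subsequential weak limit. The limit field is invariant under the automorphisms which map predictors to predictors, and it has finite first moments. The conditional density of $u_r$ given all other scores is proportional to

$$\exp\Big(\ell u_r-\sum_{i\text{ holding }r}M_i(u)\Big). \tag{11}$$

Indeed, on the finite graph the Gibbs law is preserved by resampling $u_r$ from (11) and recentring. The recentring is of order $1/V$, and by (i) the resampling passes to the limit.

Call a field with these three properties *admissible*. Ties have probability zero under (11), so the crowd size at a root predictor $o$ also converges in law.

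*All admissible fields give the same crowds.* Let $u,u'$ be admissible, and put $\rho(a)=\sqrt{1+a^2}$. By compactness, some invariant coupling minimizes $\mathbb E\rho(Z_o)$, where $Z=u-u'$.

Independently select an invariant random set of predictors of positive density, no two of which share a holder. Local maxima of i.i.d. labels will do. At the selected predictors run $du_r=(\ell-n_r)\,d\tau+\sqrt2\,dB_r$, with the other scores frozen and the same $B$ in both fields. By (11) this preserves both laws.

The derivative of $\mathbb E\rho(Z_o)$ at $\tau=0$ cannot be negative. By invariance this means

$$0\ge\mathbb E\big[\rho'(Z_o)(n_o-n_o')\big]=\ell\,\mathbb E\big[\rho'(Z_{r(i)})-\rho'(Z_{r'(i)})\big],$$

where $r(i)$ and $r'(i)$ are the two choices of a fixed agent $i$. If they differ, then $Z_{r(i)}>Z_{r'(i)}$. As $\rho'$ is strictly increasing, they agree almost surely.

*An explicit admissible field.* Put $\kappa=k-1-\ell>0$ and

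$$\psi(a)=(1+e^{\kappa a})^{-1/\kappa},\qquad\chi(a)=(1+e^{-\kappa a})^{-\ell/\kappa}.$$

Since $\ell+\kappa=k-1$ and $1+\kappa=\ell(s-1)$, differentiation shows that

$$\chi(a)=\ell\int_{-\infty}^ae^{\ell u}\psi(u)^{k-1}du,\qquad\psi(a)=\int_a^\infty e^{-y}\chi(y)^{s-1}dy. \tag{12}$$

On a finite subtree take the density (5). Multiply it by $\psi(u_r)$ for every link leaving the subtree from a predictor $r$, and by $\chi(y_i)$ for every link leaving from an agent $i$. By (12) the normalized densities are consistent, so they define an invariant field. Integrating out the thresholds of the holders of $r$ gives (11). The density of $u_o$ is proportional to $e^{\ell a}\psi(a)^k$, which has exponential tails. The field is therefore admissible.

Given $u_o=a$, the $k$ holders use $o$ independently, each with probability

$$\beta=\frac{e^{-a}\chi(a)^{s-1}}{\psi(a)}=\frac{e^{\kappa a}}{1+e^{\kappa a}}.$$

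A change of variable shows that $\beta$ has the beta distribution with parameters $\ell/\kappa$ and $(k-\ell)/\kappa$. The crowd size is thus beta-binomial, and

$$\mathbb En_o^2=k\,\mathbb E\beta+k(k-1)\,\mathbb E\beta^2=\ell\Big(1+\frac{(k-1)^2}{2k-1-\ell}\Big).$$

Multiplying by $V/N=1/\ell$ gives the result. ∎

## 6. Minority Model

The reduced strategy space [3] consists of the rows of a Hadamard matrix of order $P=2^m$ and their negatives, so $V=2\cdot2^m$. Strategy $r$ prescribes an action $a_r(\mu)=\pm1$ for each history $\mu$ of the last $m$ outcomes. Its opposite is $\bar r$. Each agent makes $s$ independent draws and uses the strategy with the most virtual points. Let $A(t)$ be the sum of the actions.

We make one change to the rules. The winning action is

$$w(t)=-\operatorname{sgn}\big(A(t)+K\zeta(t)\big),$$

where the $\zeta(t)$ are independent and uniform on $[-1,1]$. This describes a cut-off which fluctuates from turn to turn. The original game has $K=0$.

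Let $\sigma^2$ be the average of $\mathbb EA(t)^2/4$ over the first $\tau K^2/2$ turns, with $K\to\infty$ and then $\tau\to\infty$ at a fixed dealing. It measures the agents' own attendance and does not include the noise.

**Theorem 5.** *In this noisy minority model on the reduced strategy space, fix $\delta>0$. Let $N\to\infty$, with $(\log N)^3\le s\le N^{1-\delta}$ and $Ns/(2\cdot2^m)\to\lambda\in(0,\infty)$. Then, in probability,*

$$\frac{\sigma^2}{N/4}\longrightarrow\frac\lambda2\coth\frac\lambda2 .$$

*Proof.* Call $r$ *paired* if both $r$ and $\bar r$ are held. In this proof $c(S)$ and $W$ count paired strategies only, and $\ell=N/W$. As before $k\le\log N$, and the bounded-differences argument gives (9), now with $\theta=1-e^{-\lambda}$.

*Step 1: the paired strategies form one block.* We claim that with high probability $\ell c(S)>|S|$ for every nonempty proper set $S$ of agents. Fix a small $\epsilon>0$. For $\epsilon N\le|S|\le(1-\epsilon)N$ the claim follows from (9) and strict concavity.

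Now let $|G|\le\epsilon N$, and condition on the draws of the agents outside $G$. We may assume that the opposites of the strategies they hold make up a fraction $\theta+O(\epsilon)$ of the space. We may also assume that those opposites which they do not hold themselves make up a fraction $\theta e^{-\lambda}+O(\epsilon)$. These estimates hold for all such $G$ at once, because the counts for the whole population concentrate and $G$ makes only $O(\epsilon V)$ draws.

Reveal the draws of $G$ in turn. Each equals an earlier one, or its opposite, with conditional probability $O(\epsilon)$. By Azuma's inequality, except with probability $3e^{-\epsilon^2s|G|/2}$,

$$c(G)\ge(\theta-O(\epsilon))\,s|G|,\qquad W-c(G^c)\le(\theta e^{-\lambda}+O(\epsilon))\,s|G|.$$

We have $1/\ell\sim\theta s(1-e^{-\lambda})/\lambda$ and $e^{-\lambda}<(1-e^{-\lambda})/\lambda<1$. For small $\epsilon$ the claim therefore holds for $G$ and for $G^c$. Since $s\gg\log N$, the failure probabilities sum to $o(1)$.

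In particular every agent holds a paired strategy. By (10), the dealing restricted to the paired strategies is a single block. On scores with $u_{\bar r}=-u_r$ its potential is $\Psi(u)=\sum_iM_i(u)\ge c_0|u|$. From now on $\langle\cdot\rangle$ refers to the density proportional to $e^{-\Psi}$ on this space of dimension $W/2$.

*Step 2: the dynamics.* Let $a(\mu)\in\{\pm1\}^P$ list the actions of the Hadamard rows. Put $U=(2/K)\sum_tw(t)a(\mu(t))$, and let each turn last a time $2/K^2$. The strategies are ranked by the coordinates of $\pm U$. Let $\Phi(U)$ be the sum over agents of the best score in the whole hand. Off finitely many hyperplanes, the coordinates of $\nabla\Phi$ are the net crowds $n_r-n_{\bar r}$, and $A=a(\mu)\cdot\nabla\Phi$.

For $K>N$ the conditional mean of $w$ is $-A/K$. Given the state $m$ turns earlier, the history is therefore uniform up to $O(1/K)$. Consider the time average of any bounded function of $U(t-m)$ and $\mu(t)$. Splitting the turns into residue classes modulo $m$ shows that we may average over $\mu$, with an error which vanishes in mean square.

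The average of $a(\mu)a(\mu)^{\mathsf T}$ is the identity, so the martingale part of $U$ converges to $\sqrt2B$. The drift is bounded. Hence $U$ is tight, and by the occupation formula any limit spends zero time on the hyperplanes. The net crowds at turn $t$ thus equal $\nabla\Phi(U(t-m))$ on all but a vanishing fraction of turns. Averaging over $\mu$ again shows that $U$ converges to the unique solution of

$$dU=-\nabla\Phi(U)\,d\tau+\sqrt2\,dB,$$

and that the time average of $\mathbb EA^2$ converges to that of $\mathbb E|\nabla\Phi|^2$.

Let $\Pi$ now project onto the paired coordinates. Then $\Phi(U)\ge\Psi(\Pi U)\ge c_0|\Pi U|$, and Itô's formula gives $\mathbb E|U(\tau)|^2+2\int_0^\tau\mathbb E\Phi=2P\tau$. So the time averages of $\mathbb E|\Pi U|$ are bounded. A held but unpaired strategy satisfies $\mathbb E\int_0^\tau n_r=-\mathbb EU_r(\tau)=O(\sqrt\tau)$, so it falls out of use.

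These are the conclusions of Step 1 of Theorem 1, with the links to unpaired strategies as the dead links. Drive the stationary diffusion for $\Psi$ by $\Pi B$. There is no noise mismatch, so the comparison in Step 3 of that proof applies in continuous time with $\epsilon=0$. The gaps $\gamma_i$ are stationary and almost surely positive, so the two sets of choices differ with vanishing frequency. Hence

$$4\sigma^2=\Big\langle\sum_r(n_r^2-n_rn_{\bar r})\Big\rangle, \tag{13}$$

where the sum is over paired strategies.

*Step 3: duality with anticrowds.* Introduce thresholds as in Sec. 4. The joint density is proportional to $e^{-\sum y_i}$ on a cone of dimension $N+W/2$, so $\langle\sum_i y_i\rangle=N+W/2$. Given $y$, the score $u_r$ is uniform on $[-\underline y_{\bar r},\underline y_r]$. Thus

$$b_r=\frac1{\underline y_r+\underline y_{\bar r}},\qquad\nu(y)\propto e^{-\sum y_i}\prod_{\{r,\bar r\}}(\underline y_r+\underline y_{\bar r})_+ .$$

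This $\nu$ is locally Lipschitz and decays exponentially, and (6)–(8) hold with the same proofs.

We show that $b_r$ is close to $\ell$. Integrating (6) gives $\langle\sum_{r\to i}b_r\rangle=1$, so $\langle\sum_rb_r\rangle=N$. The assignment with uniform loads gives

$$\sum_r\frac\ell{b_r}=2\sum_{i,r}\omega_{ir}\,\underline y_r\le2\sum_iy_i.$$

Hence $\sum_r\langle\ell/b_r+b_r/\ell-2\rangle\le(2N+W)+W-2W=2N$. The summand is $(b_r-\ell)^2/(\ell b_r)$, so Cauchy–Schwarz gives

$$\Gamma:=\sum_r\langle|b_r-\ell|\rangle\le N\sqrt{2\ell}=o(N/k). \tag{14}$$

Here we used $\ell=O(1/s)$ and $s\ge(\log N)^3$. Since $\ell d_i\le\ell s=O(1)$, Eq. (8) and the Lemma give

$$\sum_r\sum_{i\ne j}\int_{r,\{i,j\}}\ell\,\nu=\Big\langle\sum_i\ell d_i(\ell d_i-1)\Big\rangle+O(\Gamma)=N(F(\lambda)-1)+o(N). \tag{15}$$

The expected number of $r$ for which some agent holds both $r$ and $\bar r$ is $O(s)$. Each contributes $O(k^2)$ to (13), and by (8) at most $k\ell$ to (15). We may ignore them.

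For any other $r$, the function $\varphi=|1-\ell(u_r+\underline y_{\bar r})|$ involves no threshold of a holder of $r$. Two applications of (7) give

$$\int_{r,\{i,j\}}|b_r-\ell|\,\nu=\langle\varphi\,\mathbf 1\{i,j\text{ use }r\}\rangle\le\langle\varphi\,\mathbf 1\{i\text{ uses }r\}\rangle=\langle|b_r-\ell|\,\mathbf 1\{r\to i\}\rangle. \tag{16}$$

Replacing $\ell$ by $b_r$ on the left of (15) therefore costs at most $k\Gamma$. By (7) and (14), $\langle\sum_rn_r^2\rangle=NF(\lambda)+o(N)$.

It remains to bound the anticrowd term. If $i$ uses $r$ and $j$ uses $\bar r$, then $0\le u_r+\underline y_{\bar r}\le e_j$. On the independent event $e_j\le1$ this gives $\varphi\ge1/2$, once $\ell\le1/2$. The last equality in (16) then yields

$$\Big\langle\sum_rn_rn_{\bar r}\Big\rangle\le\frac{2k\Gamma}{1-e^{-1}}=o(N).$$

Together with (13), this proves the theorem. ∎

The restriction to the reduced strategy space matters. In the full space, fix one strategy for each agent. The $P$ values of $A$ are then independent sums of $N$ random signs. By Bernstein's inequality their mean square differs from $N$ by more than $\epsilon N$ with probability at most $2e^{-c\epsilon^2P}$. There are only $s^N$ choices, and $P\asymp Ns$. So in the regime of Theorem 5 the average of $A^2$ over histories is $N(1+o(1))$, whatever the agents choose. The two spaces, whose simulations agree closely for small $s$ [1,3], are not interchangeable for large $s$.

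The noise serves to keep the ratio of score diffusion to score drift constant. The law of the ranking does not depend on the value of this ratio, because $\Psi$ is homogeneous. For $K=0$ the ratio varies with the crowds themselves, and our proof does not control this feedback.

## 7. Summary

For independent random predictors ranked by squared error, we have expressed the long-run volatility of the bar-attendance model through an explicit law on rankings, up to the error in Theorem 1. This law obeys an exact duality between agents and predictors. In the regime of Theorem 3, crowding multiplies the variance by $(\lambda/2)\coth(\lambda/2)$. For even dealings on locally tree-like expanders the factor is $k(ks-1)/(2ks-k-s)$. In the regime of Theorem 5, the first function is also the collapse curve of the reduced-space minority model with strong outcome noise. Whether it remains exact without that noise is open.
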